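# Transfer Gain in Linear Regression: a Short Proof through the Variance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model learned on a source dataset and fine-tuned on a target one may predict better or worse than a model learned on the target alone. Obst et al. (2021) gave a test to decide between the two at a given input. In this paper a shorter, self-contained proof of their theorem is presented. It is shown that their null hypothesis bounds the ratio of the two noise variances from below by a known constant, and that their test is the classical one-sided $F$-test for this ratio. The argument needs no estimator of the gain, no auxiliary statistic and no separate treatment of the boundary of the null hypothesis. It also gives the exact size of the test and its simultaneous validity over all inputs and numbers of iterations.

**Keywords:** Transfer learning · Linear regression · Fine-tuning · Variance ratio · $F$-test

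## 1 Introduction

Suppose that few observations are available for a target regression task, and many for a related source task. A natural procedure is to fit the source data and then take a few gradient steps on the target data. This can lower the variance of a prediction, but it introduces a bias. One would like to know, before predicting at a new input $x$, whether the exchange is favorable.

Such questions predate transfer learning. Toro-Vizcarrondo and Wallace (1968) and Wallace (1972) test whether a restricted estimator has a smaller mean squared error than least squares. They do so by turning the comparison into an inequality on one parameter of the law of an $F$ statistic. For two linear tasks, Chen et al. (2015) study estimators that shrink the target fit towards the source one, and Dar and Baraniuk (2022) analyze the transfer of a subset of the coefficients. Obst et al. (2021) treat fine-tuning. They define the *gain* at $x$ as a difference of prediction risks, and their main theorem provides a test of its sign. Cherkaoui et al. (2025) adopt this notion of gain for ridge regression with shared samples, but their test rests on a different statistic.

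The only earlier proof of the theorem known to us is the one in the appendix of Obst et al. (2021). We have not been able to consult the later journal article (Obst et al., 2022). The 2021 proof builds an ideal statistic that depends on unknown parameters, calibrates it where the gain vanishes, bounds it by a computable statistic, and then checks the rest of the null hypothesis. Here we work on the hypothesis instead of the statistic, in the spirit of Toro-Vizcarrondo and Wallace. This gives three results:

1. The theorem follows from one deterministic inequality on the ratio of the noise variances.
2. Its "approximate" level is the exact size of the test whenever the test can reject at all.
3. The guarantee holds simultaneously for all inputs and all matrix combinations of the source and target estimators, symmetric or not.

Section 2 sets out the model and Section 3 states the results. Section 4 compares the two proofs and Section 5 concludes. The proofs are in the appendix and use no result of Obst et al.

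## 2 Transfer model

For $\nu\in\{S,T\}$ (source and target) we observe
$$Y_\nu=X_\nu\beta_\nu+\varepsilon_\nu,\qquad \varepsilon_\nu\sim\mathcal N(0,\sigma_\nu^2I_{N_\nu}),\qquad \sigma_\nu>0,$$
with $\varepsilon_S$ and $\varepsilon_T$ independent. The design $X_\nu\in\mathbb R^{N_\nu\times D}$ is deterministic and has rank $D<N_\nu$. Set
$$\Sigma_\nu=X_\nu^\top X_\nu,\qquad \hat\beta_\nu=\Sigma_\nu^{-1}X_\nu^\top Y_\nu,\qquad \hat\sigma_\nu^2=\frac{\|Y_\nu-X_\nu\hat\beta_\nu\|^2}{N_\nu-D},\qquad v_\nu(z)=z^\top\Sigma_\nu^{-1}z .$$

We use two textbook facts, both of which the original proof also uses. First, since $\hat\beta_\nu=\beta_\nu+\Sigma_\nu^{-1}X_\nu^\top\varepsilon_\nu$, every $z\in\mathbb R^D$ satisfies
$$\mathbb E[z^\top\hat\beta_\nu]=z^\top\beta_\nu,\qquad \operatorname{Var}(z^\top\hat\beta_\nu)=\sigma_\nu^2\,v_\nu(z).\tag{1}$$
Second, the residual $Y_\nu-X_\nu\hat\beta_\nu$ is the orthogonal projection of $\varepsilon_\nu$ on a fixed subspace of dimension $N_\nu-D$. The two variables $(N_\nu-D)\hat\sigma_\nu^2/\sigma_\nu^2$ are therefore independent with laws $\chi^2_{N_\nu-D}$, and by definition of the Fisher–Snedecor law
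$$F:=\frac{\sigma_S^2}{\sigma_T^2}\cdot\frac{\hat\sigma_T^2}{\hat\sigma_S^2}\sim\mathcal F(N_T-D,\,N_S-D).\tag{2}$$
We write $G(t)=\mathbb P(F\ge t)$ for the tail function of this law. For $a\in(0,1)$, its quantile of order $1-a$ is denoted by $q^{1-a}$.

### 2.1 Fine-tuned estimator

Fix a step size $\alpha>0$ and an integer $k\ge0$. The estimator $\hat\beta_k$ is the result of $k$ steps $\beta\mapsto\beta-\alpha\nabla J_T(\beta)$ started at $\hat\beta_S$, where $J_T(\beta)=\frac12\|Y_T-X_T\beta\|^2$. The test involves the matrices
$$A=I_D-\alpha\Sigma_T,\qquad \Omega_k=\alpha^{-1}\Sigma_T^{-1}(I_D-A^k).$$
Both are polynomials in $\Sigma_T$, hence symmetric.

### 2.2 Gain at a new input

Let $x\in\mathbb R^D$ and $y=x^\top\beta_T+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma_T^2)$ is independent of the training data. The gain at $x$ is
$$\Delta\mathcal R_k(x)=\mathbb E\big[(y-x^\top\hat\beta_T)^2\big]-\mathbb E\big[(y-x^\top\hat\beta_k)^2\big],$$
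the expectations being over $\varepsilon$ and both training sets. The problem is to test $H_0:\Delta\mathcal R_k(x)\le0$ against $H_1:\Delta\mathcal R_k(x)>0$.

## 3 Statistical test for the sign of the gain

### 3.1 Statement of the theorem

For a constant $\rho\ge0$, the statistic of Obst et al. is
$$\psi_k(x)=\frac{\hat\sigma_T^2}{\hat\sigma_S^2}\cdot\frac{x^\top(\Sigma_T^{-1}-\alpha^2\Omega_k\Sigma_T\Omega_k)x-\rho^2\|A^kx\|^2}{x^\top A^k\Sigma_S^{-1}A^kx}.\tag{3}$$
When $A^kx=0$ this expression reads $0/0$, and we set $\psi_k(x)=0$.

**Theorem 1** (Obst et al., 2021)**.** *Assume that $\|\beta_T-\beta_S\|\le\rho\,\sigma_T$. For every $x\in\mathbb R^D$, the test that rejects $H_0$ when $\psi_k(x)>q^{1-a}$ has level $a$, with p-value $p_k(x)=G(\psi_k(x))$. That is, under $H_0$ and for every $a\in(0,1)$,*
$$\mathbb P\big(\psi_k(x)>q^{1-a}\big)\le a\qquad\text{and}\qquad\mathbb P\big(p_k(x)\le a\big)\le a,$$
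*and the test rejects exactly when $p_k(x)<a$.*

The idea of the proof is that (3) contains only one random factor. With $u=A^kx$ it takes the form
$$\psi_k(x)=c\,\frac{\hat\sigma_T^2}{\hat\sigma_S^2},\qquad c=\frac{v_T(x)-v_T(x-u)-\rho^2\|u\|^2}{v_S(u)},\tag{4}$$
where $c$ is a known constant, taken to be $0$ if $u=0$. For $c>0$ this is the usual statistic for testing the hypothesis $\sigma_S^2/\sigma_T^2\ge c$. It is therefore enough to check that $H_0$ implies this inequality.

### 3.2 Size of the test

The original statement calls the level approximate, and its proof bounds the type I error by $a$. In fact neither the threshold nor the p-value can be lowered when $c>0$.

**Proposition 1.** *Fix the designs and $x,\alpha,k,\rho$. Let $\Theta_0$ be the set of parameters $(\beta_S,\beta_T,\sigma_S,\sigma_T)$ that satisfy $H_0$ and $\|\beta_T-\beta_S\|\le\rho\sigma_T$. If $c>0$, then*
$$\max_{\Theta_0}\mathbb P\big(\psi_k(x)>q^{1-a}\big)=a\qquad\text{and}\qquad\max_{\Theta_0}\mathbb P\big(\psi_k(x)\ge t\big)=G(t)\quad\text{for all }t\in\mathbb R.$$
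*If $c\le0$, the test never rejects and $p_k(x)=1$.*

### 3.3 Choice of $x$, $\alpha$ and $k$

In practice the test is run at many inputs and for several values of $\alpha$ and $k$. No correction for multiplicity is needed, because the variable $F$ depends on none of them. Deriving a whole family of statements from one event is the principle behind the method of Scheffé (1953).

More generally, for a deterministic $W\in\mathbb R^{D\times D}$, let $\Delta\mathcal R_W(x)$ be the gain of $\hat\beta(W)=W\hat\beta_S+(I_D-W)\hat\beta_T$. Let $\psi_W(x)$ be given by (4) with $u=W^\top x$. Fine-tuning is the case $W=A^k$.

**Proposition 2.** *Assume that $\|\beta_T-\beta_S\|\le\rho\,\sigma_T$. On an event of probability $1-a$, every pair $(x,W)$ with $\psi_W(x)>q^{1-a}$ satisfies $\Delta\mathcal R_W(x)>0$.*

In particular, the symmetry of $W$ required by Obst et al. can be dropped. One may also choose $k$ after seeing the data. The conclusion then concerns the function $k\mapsto\Delta\mathcal R_k(x)$ at the chosen value, and not the risk of the whole selection procedure.

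## 4 Comparison with the original proof

The table lists the steps of the original argument and what becomes of each.

| Step in Obst et al. (2021) | In the present proof |
|---|---|
| Closed form of $\hat\beta_k$ (their Proposition 1) | One sentence, by centering at $\hat\beta_T$ |
| Gaussian law of $\hat\beta_k$ and matrix formula for the gain (their Proposition 2) | Mean and variance of a sum of two independent scalars |
| Estimator $\hat\delta(x)$ of the gain and data-dependent threshold $K_a$ | Not needed |
| Ideal statistic $\phi_k(x)$, involving unknown parameters | Not needed |
| Bound $\psi_k(x)\le\phi_k(x)$ from the spectrum of a rank-one matrix | The same Cauchy–Schwarz bound, applied to $H_0$ itself |
| Calibration at zero gain, then proof that zero gain is least favorable | One inequality covers all of $H_0$ |
| Law of $F$ | Kept |

The bias–variance decomposition, the bound on the bias and the variable $F$ all come from the original argument. Its last step shows that $\phi_k(x)\le F$ under $H_0$, so the inequality $\psi_k(x)\le F$ is implicit there. The simplification lies in reaching this inequality directly, by comparing the two numbers $c$ and $\sigma_S^2/\sigma_T^2$.

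Nothing is lost by omitting $\phi_k(x)$. It is the statistic (4) for the value $\rho=|u^\top(\beta_S-\beta_T)|/(\sigma_T\|u\|)$. Our proof uses $\rho$ only through the bound $|u^\top(\beta_S-\beta_T)|\le\rho\sigma_T\|u\|$, so it covers that statistic too.

## 5 Conclusion and future work

The test of gain is a one-sided comparison of two noise variances. Its level, its size and its simultaneous validity all follow from this. The same viewpoint shows a limitation. By (2) and (4), the law of $\psi_k(x)$ does not depend on $\beta_S$ or $\beta_T$, so all protection against bias comes from $\rho$. Neither proof covers a value of $\rho$ tuned on the data, which may fall below $\|\beta_T-\beta_S\|/\sigma_T$. A natural next step is to use $\hat\beta_S-\hat\beta_T$ in place of this prior bound while keeping useful power.

## Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $u=A^kx$. Since $\Omega_k$ is symmetric and $\alpha\Omega_kx=\Sigma_T^{-1}(x-u)$, we have $\alpha^2x^\top\Omega_k\Sigma_T\Omega_kx=v_T(x-u)$. This turns (3) into (4).

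As $\nabla J_T(\beta)=\Sigma_T(\beta-\hat\beta_T)$, each gradient step multiplies $\beta-\hat\beta_T$ by $A$. Thus $\hat\beta_k-\hat\beta_T=A^k(\hat\beta_S-\hat\beta_T)$, and
$$x^\top\hat\beta_k=(x-u)^\top\hat\beta_T+u^\top\hat\beta_S\tag{5}$$
is a sum of two independent terms. The risk of a prediction is $\sigma_T^2$ plus its variance plus its squared bias. By (1), $H_0$ therefore reads
$$\sigma_T^2\,v_T(x)\le\sigma_T^2\,v_T(x-u)+\sigma_S^2\,v_S(u)+\big(u^\top(\beta_S-\beta_T)\big)^2.\tag{6}$$
By the Cauchy–Schwarz inequality, the last term is at most $\sigma_T^2\rho^2\|u\|^2$. Rearranging and dividing by $\sigma_T^2v_S(u)$ gives
$$c\le\sigma_S^2/\sigma_T^2 .$$
This also holds when $u=0$, since then $c=0$.

Comparing (4) with (2), we get $\psi_k(x)\le F$ under $H_0$. Hence
$$\mathbb P\big(\psi_k(x)\ge q^{1-a}\big)\le\mathbb P\big(F\ge q^{1-a}\big)=a .$$
Finally, $G$ is nonincreasing and takes the value $a$ only at $q^{1-a}$. So $p_k(x)\le a$ is equivalent to $\psi_k(x)\ge q^{1-a}$, and likewise with strict inequalities. ∎

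### A.2 Proof of Proposition 1

If $c\le0$, then $\psi_k(x)\le0<q^{1-a}$ and $G(\psi_k(x))=1$.

If $c>0$, then $u\ne0$. The inequality $\psi_k(x)\le F$, valid on all of $\Theta_0$, gives both upper bounds. Now take
$$\sigma_T=1,\qquad\sigma_S^2=c,\qquad\beta_T=0,\qquad\beta_S=\rho\,u/\|u\| .$$
Then $\|\beta_T-\beta_S\|=\rho\sigma_T$ and (6) is an equality, so this point belongs to $\Theta_0$. At this point $\psi_k(x)=F$, so both bounds are attained. ∎

### A.3 Proof of Proposition 2

With $u=W^\top x$, the prediction $x^\top\hat\beta(W)$ equals the right-hand side of (5). The argument following (5) holds for any deterministic vector $u$. Hence $c\le\sigma_S^2/\sigma_T^2$ for every pair $(x,W)$ with $\Delta\mathcal R_W(x)\le0$. On the event $\{F\le q^{1-a}\}$, which has probability $1-a$, all these pairs satisfy $\psi_W(x)\le F\le q^{1-a}$. ∎
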